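# Pareto Optimal Committees in Interval Domains Tolerate Exactly One Outlier

Claude

*Autonomous unpublished manuscript*

## Abstract

Schünke (2026) proved two structural properties of approval profiles satisfying Candidate Interval or Voter Interval: Pareto optimal committees are committee monotone, and they are connected by single swaps. Both properties are known to fail for unrestricted profiles. We determine exactly how many voters with arbitrary ballots, called outliers, can be added before they fail. The answer is the same for both domains.

With one outlier, every Pareto optimal committee is fractionally Pareto optimal, so both properties survive. With two outliers, we construct a Pareto optimal committee that becomes dominated after every addition of a candidate and after every swap. Moreover, in each domain, deciding whether two Pareto optimal committees are connected is PSPACE-complete with two outliers. For Candidate Interval, two outliers also make verifying Pareto optimality coNP-complete.

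## 1 Introduction

In approval-based multiwinner voting, each voter names the candidates she finds acceptable, and a committee of a given size is elected. A basic requirement is Pareto optimality: no other committee of that size should give some voter more approved members while giving no voter fewer.

Committees also change over time. A council may gain a seat, or replace its members one by one. *Committee monotonicity* says that a new seat can always be filled without losing Pareto optimality. *Connectedness* says that any Pareto optimal committee can be turned into any other of the same size by single swaps, staying Pareto optimal throughout.

Schünke (2026) established both properties for the one-dimensional domains Candidate Interval and Voter Interval, and expected them to hold in general. Becker et al. (2026) refuted this with counterexamples found by a SAT solver. This leaves open how much structure the positive results need. The question matters because a single unusual ballot can take a profile out of either domain.

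### 1.1 Our Contribution

We measure the distance from a domain by the number of voters who have to be deleted. The following table applies to each of the two domains.

| Outliers | Committee monotonicity | Are two given Pareto optimal committees connected? |
|---|---|---|
| 0 | holds (Schünke, 2026) | always (Schünke, 2026) |
| 1 | holds (Corollary 3.6) | always (Corollary 3.6) |
| 2 | can fail (Theorem 4.4) | PSPACE-complete (Theorem 4.6) |

In Section 3, we show that Pareto optimality and fractional Pareto optimality coincide when there is one outlier. For Candidate Interval, this is a short rounding argument. For Voter Interval, we draw exchanges of candidates as periodic lattice paths and shorten them by a topological argument. As a further consequence, with one outlier, a Pareto optimal committee satisfying the proportionality axiom EJR+ can still be found in polynomial time.

In Section 4, we show that monotonicity and connectedness do not extend to two outliers. One construction, realized in each domain, gives a Pareto optimal committee with no Pareto optimal extension and no Pareto optimal neighbor. We then use it to prove PSPACE-completeness. Finally, we show that verifying Pareto optimality is coNP-complete for Candidate Interval with two outliers.

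### 1.2 Related Work

Elkind and Lackner (2015) introduced the two domains. Schünke (2026) derives his results from the *Single Dominance Only* property, which says that every dominated committee can be improved by one swap. This property already fails with one outlier. His own example has four candidates with supporter sets $\{1,2\}$, $\{3,4\}$, $\{1,3\}$ and $\{2,4,5\}$, and it lies in both domains once voter 1 is deleted.

The closest later work is by Becker et al. (2026). They show that fractionally Pareto optimal committees are monotone and connected, and that the two notions of optimality coincide on the linearly consistent domain, which contains both interval domains. Their counterexamples are stated for unrestricted profiles. Disconnectedness for additive utilities goes back to Gorski et al. (2011).

For unrestricted profiles, verifying Pareto optimality is coNP-complete (Aziz and Monnot, 2020), and finding a Pareto optimal committee with justified representation is NP-hard (Dong, 2026). Dong et al. (2026) prove PSPACE-completeness for reconfiguration under justified representation.

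Outliers were studied under the name *mavericks* by Faliszewski et al. (2014), for manipulation and control. Voter Interval is the harder of our two domains because its approval matrices need not remain totally unimodular when the committee size constraint is added (Lassota and Sornat, 2026; Avramidis et al., 2026).

We borrow several classical tools. The rounding in Theorem 3.1 is systematic sampling (Madow, 1949), and treating intervals as arcs of a flow network goes back to Veinott and Wagner (1962). Lemma 3.5 is a lattice variant of the chord theorems of Lévy and Hopf. Our shortening of cycles is similar in spirit to Fishburn's (1985) treatment of interval orders with bounded lengths.

## 2 Preliminaries

A *profile* consists of a set $C$ of $m$ candidates and a ballot $A_i\subseteq C$ for each of $n$ voters. It satisfies *Candidate Interval* (CI) if the candidates can be ordered so that every ballot is an interval. It satisfies *Voter Interval* (VI) if the voters can be ordered so that the supporters of every candidate form an interval.

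A profile is CI or VI *with $t$ outliers* if deleting at most $t$ voters leaves a CI or VI profile, respectively. The remaining voters are called *regular*.

For $x\in\mathbb R^C$ and $B\subseteq C$, write $x(B)=\sum_{c\in B}x_c$. A *fractional exchange* at a committee $W\subseteq C$ is a vector $x\in[-1,1]^C$ with $x(C)=0$ that is nonpositive on $W$ and nonnegative elsewhere. It is an *exchange* if it is integral. The *gain* of voter $i$ is $x(A_i)$, and $x$ *hurts* her if the gain is negative. We call $x$ *improving* if it hurts nobody and some gain is positive.

A committee is *Pareto optimal* (PO) if it has no improving exchange, and *dominated* otherwise. It is *fractionally Pareto optimal* (fPO) if it has no improving fractional exchange.

*Committee monotonicity* holds if every PO committee $W\ne C$ has a PO extension $W+c$ with $c\notin W$. The *reconfiguration graph* for size $k$ has the size-$k$ PO committees as nodes. Two nodes are adjacent if they differ by one swap.

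A size-$k$ committee $W$ satisfies *EJR+* if there are no $\ell\in\{1,\dots,k\}$ and $c\notin W$ such that at least $\ell n/k$ supporters of $c$ each approve fewer than $\ell$ members of $W$.

**Theorem 2.1** (Becker et al., 2026, Propositions 2, 3 and 7)**.** *In every profile, fPO can be verified in polynomial time. Every fPO committee $W\neq C$ has an fPO extension by one candidate. Any two size-$k$ fPO committees are connected by $O(mk^{1/3})$ swaps through fPO committees.*

## 3 One Outlier

### 3.1 Candidate Interval

**Theorem 3.1.** *In a CI profile with one outlier, every PO committee is fPO.*

*Proof.* Let $x$ be an improving fractional exchange at $W$. Number the candidates along their order and put $p_j=x_1+\dots+x_j$, with $p_0=0$. For $\theta$ uniform in $[0,1)$, define
$$x^\theta_j=\lfloor p_j+\theta\rfloor-\lfloor p_{j-1}+\theta\rfloor .$$
Each $x^\theta$ is an exchange at $W$, and its expectation is $x$. The gain of a regular voter is a difference of two prefix sums, and rounding preserves weak inequalities. Hence no $x^\theta$ hurts a regular voter.

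If the outlier has positive gain for some $\theta$, then $x^\theta$ is improving. Otherwise her gain is almost surely zero, since its expectation is nonnegative. In that case some regular voter has positive gain under $x$, and hence under $x^\theta$ with positive probability. Either way, $W$ is dominated. ∎

### 3.2 Voter Interval

**Theorem 3.2.** *In a VI profile with one outlier, every PO committee is fPO.*

We first outline the proof. A fractional exchange decomposes into cycles that hurt no regular voter. However, a single cycle may change the committee size or hurt the outlier. So we need two cycles whose effects cancel exactly and which share no candidate. We show that a shortest suitable pair has both properties.

Fix a committee $W$. Number the regular voters along their order, and place voter $i$ between the points $i-1$ and $i$ of the real line. Each candidate becomes an *arc* between integer points that spans exactly its regular supporters, or a loop if there are none. The arc points left for members of $W$ and right for the other candidates.

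A *tour* is a nonempty cyclic sequence of arcs, possibly with repetitions, in which each arc starts at or to the left of the end of the previous one. The tour is *strict* if one of these leftward jumps has positive length.

Count each right arc as adding its candidate and each left arc as removing it. Since a tour is closed, the gain of a regular voter equals the number of jumps over her. So a tour hurts no regular voter, and a strict tour helps one.

The *class* of a sequence of arcs is $(\alpha,\sigma)$, where $\alpha$ is the gain of the outlier and $\sigma$ is the change in committee size. A class, or a sequence with that class, is

- *good* if $\alpha\ge0\ge\sigma$,
- *rising* if $\alpha,\sigma>0$, and
- *falling* if $\alpha,\sigma<0$.

The *ratio* of a rising or falling class is $\alpha/\sigma$. A *witness* is one of the following:

1. a good tour that is strict or has nonzero class;
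2. a rising tour of ratio $\rho_1$ and a falling tour of ratio $\rho_2$, where either $\rho_1>\rho_2$, or $\rho_1=\rho_2$ and one of the two tours is strict.

**Lemma 3.3.** *Consider finitely many tours with positive weights whose weighted sum of classes is good. If this sum is nonzero or some tour is strict, then one or two of the tours form a witness.*

*Proof.* Suppose that no single tour is a witness. Tours of class zero are then not strict and can be dropped. Dropping a tour of nonzero class with $\alpha\le0\le\sigma$ leaves the sum good and nonzero. So we may assume that all tours are rising or falling. Both kinds occur, as the sum is good.

For the same reason, the ratio of the weighted sum of the rising classes is at least that of the falling classes. The inequality is strict if the total is nonzero. Both ratios are weighted averages of the individual ratios. If no rising ratio exceeds a falling one, then all ratios are therefore equal and the total is zero. Some tour is then strict, and we pair it with any tour of the other kind. ∎

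A *piece* of a cyclic sequence is a consecutive part of it.

**Lemma 3.4.** *Cut a tour $T$ into two nonempty pieces. Then one piece is a strict tour, or $T$ is not strict and both pieces are tours.*

*Proof.* For each piece, take its end point minus its start point. These two numbers sum to the total length of the jumps at the cuts, which is nonnegative. If one number is positive, its piece is a strict tour. Otherwise both numbers and both jumps are zero. Then both pieces are tours, and one of them is strict if $T$ is. ∎

The next lemma finds places to cut. It uses the mountain climbing theorem (Whittaker, 1966; see also Goodman et al., 1989): if $f,g\colon[0,1]\to[0,1]$ are continuous, piecewise linear and fix $0$ and $1$, then there are continuous maps $s,t\colon[0,1]\to[0,1]$ fixing $0$ and $1$ with $f\circ s=g\circ t$.

We draw classes in the coordinates $(\alpha,\sigma-\alpha)$. Every arc then becomes a unit step in the square lattice. Repeating a cyclic sequence of $\ell$ arcs with class $u$ gives its *periodic path* $P\colon\mathbb R\to\mathbb R^2$, where $P(t+\ell)=P(t)+u$.

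**Lemma 3.5.** *Let a cyclic sequence of arcs have class $u\ne0$, and let $0<\theta<1$. Suppose that one of the entries $\alpha,\sigma$ of $\theta u$ is an integer, and obtain $v$ by rounding the other up or down. Then some possibly empty piece has class $v$.*

*Proof.* The function $\tau(t)=\det(u,P(t))$ is periodic. Start the sequence where $\tau$ is maximal, and let $\tau$ be minimal at $t_0\in[0,\ell]$. By the mountain climbing theorem, a pair $(s,t)\in[0,t_0]\times[t_0,\ell]$ can move continuously from $(0,\ell)$ to $(t_0,t_0)$ while keeping $\tau(s)=\tau(t)$. If $\tau$ is constant, this is trivial. During this motion, $P(t)-P(s)$ moves from $u$ to $0$ on the line through $u$. So it equals $\theta u$ for some $s\le t$.

In the lattice coordinates, too, $v$ arises from $\theta u$ by rounding each coordinate. If $s$ and $t$ lie on the same step, then $v$ is zero or that step. Otherwise, move $s$ and $t$ independently to the ends of their steps. The resulting classes are all the lattice points of a unit square, or of an axis-parallel segment, that contains $\theta u$. They include $v$. ∎

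*Proof of Theorem 3.2.* Suppose that $W$ is PO and has an improving fractional exchange $x$. Some candidate outside $W$ then has a supporter. As $W$ is PO, so does every member of $W$.

Put flow $|x_c|$ on the arc of each candidate $c$. For each regular voter $i$, put flow $x(A_i)$ on the jump from $i$ to $i-1$. The net flow over every voter is zero, so this is a circulation. Its decomposition into cycles gives weighted tours to which Lemma 3.3 applies. Hence a witness exists. Choose one with the fewest arcs, counting repetitions.

*Step 1: we may assume that the witness is a pair of tours, neither of which repeats an arc.*

A single witness tour without repetitions gives an improving exchange. This is immediate if $\sigma=0$. If $\sigma<0$, we cancel $-\sigma$ of its removals, which helps some voter. So this case cannot occur.

If a tour repeats an arc, cut it directly before two occurrences. This gives two tours, one of which is strict if the original was. For a single witness tour, Lemma 3.3 and minimality show that these two tours form a witness pair of the same length. If a tour of a witness pair repeats an arc, we get three tours, and weight them so that the size changes cancel. Lemma 3.3 then selects at most two of them, contradicting minimality.

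Let the tours be $T_1$ of class $(\alpha_1,\sigma_1)$ and $T_2$ of class $-(\alpha_2,\sigma_2)$, where all four numbers are positive and $\rho_1\ge\rho_2$.

*Step 2: the two classes are opposite.*

Otherwise one of the following cases applies, and Lemma 3.5 gives a piece of class $v$.

| Case | Tour to cut | $\theta$ | $v$ |
|---|---|---|---|
| $\sigma_1>\sigma_2$ | $T_1$ | $\sigma_2/\sigma_1$ | $(\lfloor\theta\alpha_1\rfloor,\sigma_2)$ |
| $\sigma_1<\sigma_2$ | $T_2$ | $\sigma_1/\sigma_2$ | $-(\lceil\theta\alpha_2\rceil,\sigma_1)$ |
| $\sigma_1=\sigma_2$, $\alpha_1>\alpha_2$ | $T_1$ | $\alpha_2/\alpha_1$ | $(\alpha_2,\lceil\theta\sigma_1\rceil)$ |

In each case, $v$ is of the same kind as the cut tour and has ratio in $[\rho_2,\rho_1]$. The complementary piece either has a nonzero good class or is also of that kind. In the latter case, its ratio is at least $\rho_1$ if $T_1$ was cut, and at most $\rho_2$ if $T_2$ was cut.

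Apply Lemma 3.4. If a piece is a strict tour, it forms a witness alone or with the uncut tour. Otherwise the cut tour is not strict, and the complementary piece forms such a witness. Both outcomes contradict minimality.

Thus the classes are $u$ and $-u$ for some $u\neq0$, and one of the tours is strict.

*Step 3: no nonempty proper piece of either tour has its class in $\mathbb Zu$.*

By symmetry, consider such a piece of $T_1$. Passing to its complement if necessary, its class is $tu$ with $t\ge1$. Take $t$ minimal.

If $t\ge2$, regard the piece as a cyclic sequence. Lemma 3.5 splits it into parts of classes $u$ and $(t-1)u$. One of these parts is a piece of $T_1$, contradicting the choice of $t$. So $t=1$, and $T_1$ splits into pieces of classes $u$ and $0$. Lemma 3.4 now gives a shorter witness: either the second piece alone, or the first together with $T_2$.

*Step 4: the tours share no arc.*

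Suppose that $T_1=eT_1'$ and $T_2=eT_2'$ for an arc $e$, and let $\ell$ be the length of $T_1$. Draw their periodic paths $P_1,P_2$ so that both traverse $e$ from the same point $y$ to the same point $z$. By Step 3, $P_1$ is simple. It therefore divides the plane into two sides, each preserved by translation by $u$. Number its vertices consecutively, with $y$ as $0$ and $z$ as $1$.

Follow $T_2'$ along $P_2$, from $z$ to $y-u$. The latter point has number $-\ell$. Let $p$ be the first vertex of this route that lies on $P_1$ and has number at most $0$. Let $p'$ be the previous vertex of the route on $P_1$. Its number is at least $1$.

Assume that the number of $p$ is at most $-\ell$. Then $p,\ p+u,\ p',\ p'+u$ appear on $P_1$ in this order. The route from $p'$ to $p$ and its translate by $u$ lie on the same side of $P_1$ and have interleaved endpoints, so they meet. Hence two vertices of the route differ by $u$, contradicting Step 3.

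So the part of $P_1$ from $p$ to $y$ is a possibly empty final segment of $T_1'$. This segment, followed by $e$ and by the part of $T_2'$ up to $p$, has class zero. It is a proper piece of the tour $eT_1'eT_2'$, which is strict and has class zero. Lemma 3.4 gives a shorter strict tour of class zero, contradicting minimality.

Together, $T_1$ and $T_2$ therefore use each candidate at most once, have class zero, and help a regular voter. They form an improving exchange, a contradiction. ∎

### 3.3 Implications

**Corollary 3.6.** *For CI or VI profiles with one outlier, the following hold.*

1. *Committee monotonicity holds.*
2. *The reconfiguration graph is connected and has diameter $O(mk^{1/3})$.*
3. *PO can be verified in polynomial time.*
4. *A size-$k$ PO committee satisfying EJR+ can be found in polynomial time.*

*Proof.* The first three statements follow from Theorems 2.1, 3.1 and 3.2.

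For the fourth, we first find an improving exchange for a dominated committee. Delete candidates from the instance, and from the committee, for as long as the committee stays dominated. Deletion preserves the domain, so we can test this by the third statement. When no further deletion is possible, an improving exchange involves every remaining candidate and is thus determined.

Now consider the PAV score $\sum_i\sum_{j=1}^{|A_i\cap W|}1/j$. A committee satisfies EJR+ if no swap raises this score by at least $n/k^2$ (Aziz et al., 2018; Brill and Peters, 2023). Apply such swaps and improving exchanges until neither exists. Each step raises the score by at least $1/k^2$, and the score never exceeds $nk$. ∎

## 4 Two Outliers

Call the outliers $a$ and $b$. The *type* of a candidate is $\emptyset$, $a$, $b$ or $ab$, according to which outliers approve it.

Our committee will admit exchanges that give the outliers gains $(1,-1)$, and others that give them $(-1,1)$. All of these help a regular voter and hurt none. They cannot be combined, because they compete for the same candidates. However, once any further candidate is elected, replacing it by one of the opposite type supplies the missing unit.

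### 4.1 Blocks and Chains

A *block* consists of a *pool* of four candidates, two of type $a$ and two of type $b$, and two *seats*, which are candidates of a common type. A *special* block also contains one *special candidate*. The committee $W$ consists of all seats.

For a block $B$, let $\varphi(B)$ be $1$ if its seats have type $\emptyset$, $-1$ if they have type $ab$, and $0$ otherwise. For an outlier $o$, let
$$\psi_o(B)=[\,o\text{ does not approve the seats of }B\,]-[\,B\text{ has a special candidate that }o\text{ does not approve}\,],$$
where a bracket is $1$ if its statement holds and $0$ otherwise. We extend $\varphi$ and $\psi_o$ additively to sets of blocks.

A *chain* is a sequence of blocks. Fix an integer $N\ge4$, and let
$$(s_1,s_2,s_3)=(2,3,4),\qquad(\varepsilon_1,\varepsilon_2)=(2,3).$$
There are five *main chains* $X_1,X_2,X_3,Z_1,Z_2$. Each has parameters $s$ and $w$ and consists, in this order, of

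- ten blocks with seats of type $ab$;
- a *middle part* of $w$ groups, each made of $10N$ ordinary blocks followed by one special block;
- $10+s$ blocks with seats of type $\emptyset$.

Every special block has its own *side chain*. It consists of $r$ blocks with seats of type $ab$, followed by $Nr-1$ blocks whose seats have the type of the special candidate. Only middle parts contain special blocks. The parameters are as follows.

| Main chain | $s$ | Seats in the middle part | Special candidates | $r$ |
|---|---|---|---|---|
| $X_i$ | $s_i$ | type $b$ | type $a$ | $9-s_i$ |
| $Z_i$ | $\varepsilon_i-9$ | type $a$ | type $b$ | $\varepsilon_{3-i}$ |

Write $X=X_1\cup X_2\cup X_3$. For $X_i$, take $w=10+(N+1)s_i$. Then, for $Z_i$, take $w=\psi_a(X)+1+(N+1)\varepsilon_i$. All these values exceed $18$, and they give
$$\varphi(X_i)=s_i,\qquad \psi_b(X_i)=-Ns_i,\tag{1}$$
$$\varphi(X\cup Z_i)=\varepsilon_i,\qquad \psi_a(X\cup Z_i)=-N\varepsilon_i.\tag{2}$$
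The number of candidates is polynomial in $N$.

For a vector $x$ and a block $B$, put $h_B=-x(\text{seats of }B)$. If $B$ is special, also put $g_B=x(\text{pool of }B)$. We call $x$ *admissible* if the following hold.

- **(A1)** $x(B)=0$ for every block $B$.
- **(A2)** $h$ is nonnegative and nonincreasing along every chain.
- **(A3)** $g_B\le h_{B'}$ for every special block $B$, where $B'$ is the first block of its side chain.

**Lemma 4.1.** *For each of CI and VI, there are polynomially many regular voters forming a profile in that domain such that the following hold.*

1. *Some of their ballots partition the candidates, and the members of a pool have the same regular supporters.*
2. *An exchange at $W$ that hurts no regular voter satisfies (A2) and (A3), and satisfies (A1) on special blocks.*
3. *An admissible vector hurts no regular voter. It helps one if $h>0$ on the first block of some main chain.*

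We prove the lemma separately for the two domains. Both proofs use a simple observation: if ballots partition the candidates and an exchange hurts none of their voters, then all these voters have gain zero.

#### 4.1.1 Candidate Interval

Arrange the blocks on a line. Each chain appears in reverse order, and all side chains lie to the right of all main chains. Within a block, place first the pool, then the special candidate if there is one, and then the seats.

Add the following voters.

- For every block, one voter approves exactly that block. These voters enforce (A1).
- If $B$ directly follows $B'$ in a chain, one voter approves the interval that starts with the seats of $B$ and ends just before the seats of $B'$. Given (A1), her gain is $h_{B'}-h_B$. We call such a voter a *link* from $B$ to $B'$.
- For a special block $B$, let $B'$ be the first block of its side chain. One voter approves the interval that starts with the special candidate of $B$ and ends with the pool of $B'$. Given (A1), her gain is $h_{B'}-g_B$.
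- For the first block $B$ of each main chain, one voter approves its pool. Given (A1), her gain is $h_B$.

These gains give all three statements. ∎

#### 4.1.2 Voter Interval

We treat each main chain $M_1,\dots,M_q$ together with its side chains, and concatenate the resulting voter orders.

Place $M_l$ on *level* $l$. If $M_j$ is special, place the $i$-th block of its side chain on level $j-i$. A side chain has at most $7N+6\le10N$ blocks. Hence each level $l$ has at most one side block $S_l$, and levels with a special block have none.

For $l=q,\dots,1$, list one voter approving all of level $l$. If $l>1$, list directly after her those of the following voters whose condition holds, in the given order.

| Condition | Approves on level $l$ | Approves on level $l-1$ | Gain |
|---|---|---|---|
| $S_l,S_{l-1}$ exist | all but the seats of $S_l$ | seats of $S_{l-1}$ | $h_{S_l}-h_{S_{l-1}}$ |
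| $S_l$ exists | $M_l$ | $S_{l-1}$, if it exists | $\delta_l-\delta_{l-1}$ |
| $M_l$ is special | $M_l$ without its pool | pool of $S_{l-1}$ | $h_{S_{l-1}}-\delta_{l-1}-g_{M_l}$ |
| always | seats of $M_l$ | all but the seats of $M_{l-1}$ | $h_{M_{l-1}}-h_{M_l}$ |

Here $\delta_l=x(M_l)$, and the gains assume that $x$ sums to zero on every level. End the list with a voter approving the pool of $M_1$.

Along the applicable rows, the approved part of level $l$ shrinks and that of level $l-1$ grows. So the supporters of each candidate form an interval around the voter of its level, and the profile is VI.

The levels partition the candidates. Thus an exchange that hurts no regular voter sums to zero on each level. In particular, $\delta_l=0$ on levels without a side block, which gives (A1) on special blocks. The second row gives $\delta_l\ge0$ for all $l$, by induction on $l$. The third row now yields (A3), and the first and last rows yield (A2).

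Conversely, an admissible vector has $\delta_l=0$ for all $l$. All listed gains are then nonnegative, and the last voter gains $h_{M_1}$. ∎

### 4.2 Committee Monotonicity

Fix either realization. We denote the gains of the outliers by $\gamma_a$ and $\gamma_b$. We first show that $W$ is PO, in a quantitative form that we need again later.

**Lemma 4.2.** *Let $x\ne0$ be an exchange at $W$ that hurts no regular voter and satisfies $\gamma_a+\gamma_b\ge0$. Then*
$$\min(\gamma_a,\gamma_b)\le-N(\gamma_a+\gamma_b)\qquad\text{and}\qquad(\gamma_a,\gamma_b)\ne(0,0).$$
*In particular, $W$ is PO.*

*Proof.* By (A2), the blocks of a chain with $h\ge t$ form a prefix, for $t=1,2$. We call each such nonempty prefix a *layer*. Every block $B$ lies in exactly $h_B$ layers.

For each special block $B$, *mark* $g_B$ layers of its side chain. This is possible by (A3). The entry of $x$ at the special candidate is $h_B-g_B\in\{0,1\}$. In particular, a layer can be marked only if $h_B\ge1$.

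Every added candidate is approved by exactly one outlier. Moreover, an outlier's gain is the number of removed candidates she does not approve, minus the number of added candidates she does not approve. Counting only special candidates among the latter, we obtain
$$\gamma_a+\gamma_b=\sum_L\varphi(L),\qquad \gamma_o\le\sum_L\bigl(\psi_o(L)+[L\text{ is marked}]\bigr),$$
where $L$ ranges over the layers. Consequently,
$$N(\gamma_a+\gamma_b)+\gamma_o\le\sum_L\Phi_o(L),\quad\text{where }\Phi_o(L)=N\varphi(L)+\psi_o(L)+[L\text{ is marked}].\tag{3}$$

Call a layer of a main chain *long* if it extends beyond the middle part. Only long layers of the chains $X_i$ can have positive $\varphi$, and they contribute at most $18$ in total. Every side layer has $\varphi\le-1$.

Suppose that a main chain has two long layers. Then each of its special blocks has $h_B=2$, and so $g_B\ge1$. This gives more than $18$ side layers, contradicting $\gamma_a+\gamma_b\ge0$.

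Hence each main chain has at most one long layer, and the positive values of $\varphi$ sum to at most $9$. It follows that no layer ends in a middle part, where it would have $\varphi=-10$. Also, at most one of $Z_1,Z_2$ has a long layer, since two would contribute at most $-13$.

All other main layers lie within the first ten blocks, and so have $\Phi_a,\Phi_b<0$. In particular, marked layers occur only on side chains of main chains that have a long layer.

*Case 1: neither $Z_1$ nor $Z_2$ has a long layer.*

By (1), a long layer has $\Phi_b\le0$, with equality only if it is the whole chain. A side layer also has $\Phi_b\le0$. Here equality holds only if the layer is marked and is a whole side chain of some $X_i$, in which case $\Phi_b=-Nr+(Nr-1)+1$. So (3) with $o=b$ gives the first claim.

Suppose that $\gamma_a=\gamma_b=0$. Then every layer has $\Phi_b=0$. Thus the layers are the chains $X_i$ for $i$ in some set $I$, together with whole side chains of these $X_i$. The set $I$ is nonempty because $x\neq0$.

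Since $\sum_L\varphi(L)=0$, the number $\sum_{j\in I}s_j$ is a sum of terms $9-s_i$ with $i\in I$. Each term is at least $5$, so there is exactly one. The subset sums of $\{2,3,4\}$ are distinct, which forces $I=\{1,2,3\}\setminus\{i\}$. This contradicts $i\in I$.

*Case 2: $Z_i$ has a long layer.*

By (2), the whole chains $X_1,X_2,X_3,Z_i$ have total $\Phi_a$ equal to zero. Omitting some $X_j$, or final blocks with seats of type $\emptyset$, strictly lowers this total. A side layer has $\Phi_a\le0$, with equality only if it is a whole marked side chain of $Z_i$. So (3) with $o=a$ gives the first claim.

If $\gamma_a=\gamma_b=0$, the layers must be exactly $X_1,X_2,X_3,Z_i$ and whole side chains of $Z_i$. Then $\sum_L\varphi(L)=0$ says that $\varepsilon_i$ is a multiple of $\varepsilon_{3-i}$. But neither of $2$ and $3$ divides the other. ∎

**Lemma 4.3.** *For all $c\notin W$ and $d\in W$, the committees $W+c$ and $W-d+c$ are dominated.*

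*Proof.* The *$o$-run* of a set of chains does the following in each of their blocks. It removes one seat other than $d$. It adds the special candidate if there is one, and a pool candidate of type $o$ otherwise. A run is admissible, and it satisfies $\gamma_a+\gamma_b=\varphi$ and $\gamma_o=\psi_o$.

Suppose that $c$ has type $a$. Choose a special block $B$ in some $X_i$, taking the block of $c$ if $c$ is special. Take the $b$-run of the side chain of $B$ and the two chains $X_j$ with $j\ne i$. By (1), it has $(\gamma_a,\gamma_b)=(1,-1)$.

Suppose instead that $c$ has type $b$. Choose a special block $B$ in some $Z_i$ in the same way. Take the $a$-run of the side chain of $B$ and the chains $X_1,X_2,X_3,Z_{3-i}$. By (2), it has $(\gamma_a,\gamma_b)=(-1,1)$.

In neither case does the run add $c$. Now also replace $c$ by a pool candidate of the opposite type from its own block. One is available, because the run uses at most one of the two. Both outliers then have gain zero.

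The resulting exchange is admissible. This is clear if $c$ belongs to a pool. If $c$ is special, then $g_B$ becomes $1$, and (A3) holds because the side chain of $B$ is run. By Lemma 4.1, the exchange is improving. ∎

**Theorem 4.4.** *For each of CI and VI, there is a profile with two outliers and a PO committee $W\neq C$ such that every addition of a candidate and every swap makes $W$ dominated. In particular, committee monotonicity fails and the reconfiguration graph is disconnected.*

*Proof.* Lemmas 4.2 and 4.3 give the first statement, so $W$ is an isolated node. It is not the only node. A committee of the same size with maximum total approval is PO and has a PO extension, so it differs from $W$. ∎

### 4.3 Reconfiguration Graph

We now attach a second group of candidates in which only some designated *tokens* can move.

Let $G$ be a graph without isolated vertices. An *annex* for $G$ consists of pools, pairs of seats, and one token $t_v$ for each vertex $v$. It has its own regular voters and shares the outliers $a,b$. For a vertex set $S$, let $K_S$ consist of all seats of the annex and the tokens of $S$.

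**Lemma 4.5.** *For each of CI and VI, one can construct in polynomial time an annex whose regular voters form a profile in that domain, such that the following hold.*

1. *Some regular ballots partition the annex, and the members of a pool have the same regular supporters.*
2. *If $S$ is independent, every nonzero exchange at $K_S$ that hurts no regular voter has $\gamma_a+\gamma_b\le-1$.*
3. *If $S$ is not independent, then $K_S$ is dominated, and it remains so after any one seat is removed.*

*Proof for CI.* For each vertex $v$, take a block $B_v$ whose seats are replaced by the single token $t_v$, of type $ab$. For each edge $uv$, take two blocks with seats of type $\emptyset$. Place them to the left of all vertex blocks, with links to both $B_u$ and $B_v$. Finally, add one voter for each block and one for each pool, approving exactly that set.

Let $S$ be independent, and consider an exchange that hurts no regular voter. It sums to zero on every block, so it vanishes on $B_v$ for $v\notin S$. By the links, it also vanishes on all edge blocks. So it can only replace tokens by pool candidates, and each such replacement lowers $\gamma_a+\gamma_b$ by one.

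If $S$ contains an edge $uv$, replace $t_u$ and $t_v$ by pool candidates of type $b$. In both blocks of the edge, replace one seat by a pool candidate of type $a$. The outliers have gain zero, nobody is hurt, and four pool voters gain. Either seat of a pair can be used. ∎

*Proof for VI.* We draw a directed graph on the integer grid. Each arc joins neighboring columns and stands for candidates as follows.

| Direction of the arc | Candidates |
|---|---|
| right, level | a pool |
| left, up by one | two seats of type $ab$ |
| left, level | two seats of type $a$, or one token of type $a$ |
| left, down by one | two seats of type $\emptyset$ |

Let $H=2|E(G)|$. Partition the heights $1,\dots,H$ into consecutive bands, one of size $\deg(v)$ for each vertex $v$. Start one wire at each height in a common column. Moving left, the wires pass through three stages.

1. In the band of $v$, all wires descend to the lowest height and merge. They pass through the arc $t_v$, and then fan out to the heights of the band in mirror image. Label these outgoing wires with the neighbors of $v$.
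2. Permute the wires so that each reaches the band of its label. This takes $O(H^2)$ transpositions of adjacent heights. In a transposition, one wire rises and the other descends, so they share no grid point.
3. The wire at height $y$ continues level for $H-y$ steps and then rises to height $2H+1-y$. It runs right along pools. It then descends leftwards to height $y$, arriving $H-y$ columns to the right of the starting column, and continues level to that column.

The routes in the third stage are nested and disjoint. Hence every directed cycle passes through a token, and the tokens reachable directly after $t_u$ are exactly those of the neighbors of $u$. So every directed cycle contains the tokens of two adjacent vertices. Also, every edge $uv$ has a directed cycle whose only tokens are $t_u$ and $t_v$.

Map the point in column $i$ at height $y$ to $2Hi+y$ on the real line. This map is injective. For each unit segment, add a *segment voter* who approves the candidates whose arcs span it. For each token, add a copy of its leftmost segment voter directly to the left of the original, except that the copy does not approve this token.

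These voters form a VI profile. Between any two neighboring columns, some segment is spanned by exactly the arcs joining them. This gives the first statement.

By the choice of types, every candidate receives exactly $2H+1$ approvals from the segment voters and the outliers together. So the gains of these voters sum to zero under every exchange.

Suppose that a nonzero exchange $x$ at $K_S$ hurts no regular voter and has $\gamma_a+\gamma_b\ge0$. Then every segment voter has gain zero. The copy belonging to a token $t$ has gain $-x_t$, so no token is added. It follows that $|x|$ is a nonzero circulation in our drawing that uses only tokens of $S$. It contains a directed cycle, so $S$ is not independent. This proves the second statement.

Finally, let $S$ contain an edge, and take the directed cycle of that edge. Remove one candidate for each left arc and add one for each right arc. These numbers are equal, and all segment voters have gain zero. Let the number of added candidates of type $b$ equal the number of removed seats of type $ab$. Then $\gamma_b=0$, and hence $\gamma_a=0$. The copies belonging to the two tokens gain, and nobody is hurt. Again, either seat of a pair can be used. ∎

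**Theorem 4.6.** *For each of CI and VI, it is PSPACE-complete to decide whether two given PO committees of a profile with two outliers are connected in the reconfiguration graph.*

*Proof.* PO can be tested in polynomial space, so membership follows from Savitch's theorem.

For hardness, take an annex for a graph $G$. Place next to it the construction of Section 4.1, which we call the *frame*. Choose $N\geq 4$ larger than the number of annex candidates. The regular voters of the two parts are disjoint, so the domain is preserved. Put $W_S=W\cup K_S$.

We claim that $W_S$ is PO if and only if $S$ is independent. One direction is the third statement of Lemma 4.5. For the other, let $S$ be independent and suppose that there is an improving exchange. By the partitioning ballots, it splits into an exchange in the frame and one in the annex.

The annex part is nonzero by Lemma 4.2, so it has $\gamma_a+\gamma_b\le-1$. The frame part therefore has $\gamma_a+\gamma_b\ge1$. By Lemma 4.2, it costs some outlier at least $N$ approvals. The annex has too few candidates to compensate her, a contradiction.

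Now let $S$ be a maximum independent set, and consider a swap at $W_S$.

- If it adds a candidate other than a token, the result is dominated by the exchange from Lemma 4.3. That exchange also works for a pool candidate of the annex, which we replace within its own pool.
- If it adds a token and removes a seat, the set of tokens is no longer independent. The result is dominated by Lemma 4.5.

So the PO neighbors of $W_S$ are exactly the committees $W_{S'}$ for which $S'$ is independent and differs from $S$ by one swap.

Bonsma and Cereceda (2009) proved the following problem PSPACE-complete. Given two proper 4-colorings of a graph $F$, can one be turned into the other by recoloring one vertex at a time, keeping the coloring proper?

Let $G$ have a 4-clique $\{(v,1),\dots,(v,4)\}$ for each vertex $v$ of $F$, and an edge between $(u,j)$ and $(v,j)$ for each edge $uv$ of $F$ and each color $j$. The maximum independent sets of $G$ are the proper 4-colorings of $F$, and swaps between them are recolorings. This completes the reduction. ∎

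### 4.4 Verifying Pareto Optimality

For CI, the third statement of Corollary 3.6 is also best possible unless P = NP.

**Proposition 4.7.** *Verifying PO is coNP-complete for CI profiles with two outliers.*

*Proof.* An improving exchange certifies that a committee is dominated. For hardness, take an instance $(G,q)$ of Clique with $q\ge2$. Here each block consists of one unelected candidate followed by one seat. We use the following blocks, from left to right.

| Blocks | Unelected candidate | Seat | $(\gamma_a,\gamma_b)$ when swapped |
|---|---|---|---|
| one per edge | type $a$ | type $\emptyset$ | $(1,0)$ |
| $q$ budget blocks | type $b$ | type $\emptyset$ | $(0,1)$ |
| one per vertex | type $\emptyset$ | type $b$ | $(0,-1)$ |
| $\binom q2$ toll blocks | type $\emptyset$ | type $a$ | $(-1,0)$ |

Add one voter for each block and one for each unelected candidate, approving exactly that block or candidate. Link each edge block to its two vertex blocks. Link each edge block and each budget block to all toll blocks.

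An improving exchange swaps within a nonempty set of blocks that is closed under links. The set contains an edge or budget block, since otherwise an outlier is hurt. Hence it contains all toll blocks. It must then contain at least $\binom q2$ edge blocks and at most $q$ vertex blocks, so $G$ has a $q$-clique.

Conversely, the blocks of a $q$-clique, together with all budget and toll blocks, give an improving exchange. ∎

## 5 Conclusion & Outlook

In both Candidate Interval and Voter Interval, committee monotonicity and connectedness of Pareto optimal committees are guaranteed with one outlier, but not with two. The second outlier also turns a reconfiguration problem whose answer is always yes into a PSPACE-complete one. So any extension of these guarantees to larger domains has to restrict how voters deviate from the interval structure, even if only two voters do so.

Several questions remain. Our counterexamples use different regular voters in the two domains, and we do not know whether two outliers suffice when the regular voters satisfy CI and VI simultaneously. We have not determined the complexity of verifying PO for VI with two outliers, or of finding a PO committee satisfying EJR+ with two outliers. Finally, our examples are large, and it would be interesting to know how small they can be made.

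## References

- D. Avramidis, A. Lassota, U. Schmidt-Kraepelin and A. Vetta (2026). Computing Thiele rules on interval elections and their generalizations. arXiv:2605.03067.
- H. Aziz, E. Elkind, S. Huang, M. Lackner, L. Sánchez-Fernández and P. Skowron (2018). On the complexity of extended and proportional justified representation. *AAAI*.
- H. Aziz and J. Monnot (2020). Computing and testing Pareto optimal committees. *Autonomous Agents and Multi-Agent Systems* 34.
- P. Becker, N. Boehmer, F. Frank, L. Glessen and Y. Oh (2026). Fractional Pareto-optimality in multiwinner voting. arXiv:2606.11160.
- P. Bonsma and L. Cereceda (2009). Finding paths between graph colourings: PSPACE-completeness and superpolynomial distances. *Theoretical Computer Science* 410.
- M. Brill and J. Peters (2023). Robust and verifiable proportionality axioms for multiwinner voting. *EC*.
- C. Dong (2026). Jointly satisfying Pareto optimality and justified representation is NP-hard in approval-based multiwinner voting. arXiv:2609.08357.
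- C. Dong, F. Frank, J. Peters and W. Suksompong (2026). Reconfiguring proportional committees. *AAAI*.
- E. Elkind and M. Lackner (2015). Structure in dichotomous preferences. *IJCAI*.
- P. Faliszewski, E. Hemaspaandra and L. A. Hemaspaandra (2014). The complexity of manipulative attacks in nearly single-peaked electorates. *Artificial Intelligence* 207.
- P. C. Fishburn (1985). *Interval Orders and Interval Graphs*. Wiley.
- J. E. Goodman, J. Pach and C. K. Yap (1989). Mountain climbing, ladder moving, and the ring-width of a polygon. *American Mathematical Monthly* 96.
- J. Gorski, K. Klamroth and S. Ruzika (2011). Connectedness of efficient solutions in multiple objective combinatorial optimization. *Journal of Optimization Theory and Applications* 150.
- A. Lassota and K. Sornat (2026). Algorithms for structured elections under Thiele voting rules. *AAAI*; arXiv:2607.28575.
- W. G. Madow (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20.
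- J. Schünke (2026). Pareto optimality in approval-based multiwinner voting. arXiv:2605.30490.
- A. F. Veinott and H. M. Wagner (1962). Optimal capacity scheduling I. *Operations Research* 10.
- J. V. Whittaker (1966). A mountain-climbing problem. *Canadian Journal of Mathematics* 18.
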